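\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{$\hfill\diamond$\end{trivlist}}

\newcommand{\MP}{\mathrm{MP}}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rin}{in}
\DeclareMathOperator{\rout}{out}

\title{A near-linear-size extended formulation for the multilinear polytope of beta-acyclic hypergraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the multilinear polytope of a hypergraph $G=(V,E)$, which is the convex hull of the binary vectors $z$ in which each $z_e$ is the product of the $z_v$ with $v\in e$. For $\beta$-acyclic hypergraphs of rank $r$, Del Pia and Khajavirad gave an extended formulation of size $O(r|V|)$. We reduce the size to $O(N\log(2+r|V|/N))$, where $N=|V|+|E|$ is the dimension of the polytope. Each of our inequalities has at most three variables, with coefficients $\pm1$. The worst-case number of nonzero coefficients thus drops from $O(N^2)$ to $O(N\log N)$. We prove that this order is optimal, even among formulations with arbitrary real coefficients.
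\end{abstract}

\section{Introduction}

In binary polynomial optimization one maximizes a polynomial over the vertices of the unit cube. Following~\cite{DK17}, we record the monomials in a \emph{hypergraph} $G=(V,E)$. Here $V$ is a finite set of nodes, and the edges in $E$ are distinct subsets of $V$ with at least two elements. The \emph{rank} $r$ of $G$ is the size of its largest edge. The problem then reads
\begin{equation}\tag{BP}\label{BP}
\max\Big\{\sum_{v\in V}c_vz_v+\sum_{e\in E}c_e\prod_{v\in e}z_v \;:\; z\in\{0,1\}^V\Big\}.
\end{equation}
Once each monomial has its own variable, \eqref{BP} becomes a linear program over the \emph{multilinear polytope}
\[
\MP_G=\conv\Big\{z\in\{0,1\}^{V\cup E}: z_e=\prod_{v\in e}z_v\quad\forall e\in E\Big\}.
\]
Throughout, $N:=|V|+|E|$, $[k]:=\{1,\dots,k\}$, and $\log$ has base two.

\subsection{Extended formulations and hypergraph acyclicity}

An \emph{extended formulation} of a polyhedron $P$ is a system of linear equations and inequalities, possibly with additional variables, whose solution set projects onto $P$. By its \emph{size} we mean the number of nonzero entries of its constraint matrix. The size bounds both the number of variables and the number of nontrivial constraints.

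Small formulations of $\MP_G$ are known under several notions of acyclicity. Padberg~\cite{Pad89} treated acyclic graphs. Berge-acyclic hypergraphs were treated in~\cite{BCR19,DK18}, and $\gamma$-acyclic hypergraphs in~\cite{DK18}. All of these are $\beta$-acyclic. For the larger class of $\alpha$-acyclic hypergraphs, \eqref{BP} is strongly NP-hard~\cite{DD23}.

We use the following characterization of $\beta$-acyclicity~\cite{Dur12} as our definition. An ordering $v_1,\dots,v_n$ of $V$ is a \emph{nest point sequence} if, for each $i$, the sets $e\cap\{v_i,\dots,v_n\}$ with $v_i\in e\in E$ are totally ordered by inclusion. A hypergraph is \emph{$\beta$-acyclic} if it has such an ordering. On these hypergraphs, \eqref{BP} can be solved in strongly polynomial time~\cite{DD23}; see also~\cite{Bor26}. Our starting point is the polyhedral counterpart of this fact.

\begin{theorem}[Del Pia and Khajavirad~\cite{DK24}]\label{th old}
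If $G=(V,E)$ is $\beta$-acyclic and has rank $r$, then $\MP_G$ has an extended formulation with at most $(r-2)|V|$ additional variables and at most $(3r-4)|V|+4|E|$ inequalities, each involving at most four variables.
\end{theorem}

Later work has widened the class of instances covered. Polynomial-size formulations are known for signed $\beta$-acyclic hypergraphs~\cite{DKpB}, for hypergraphs of bounded nest-set gap~\cite{DKbeyond}, and for hypergraphs that are $\beta$-acyclic or have logarithmic incidence treewidth, also under cardinality constraints~\cite{CDD}. To our knowledge, the size in Theorem~\ref{th old} has not been reduced; it is the bound reported in~\cite{DKsurvey,DKcer}.

In a $\beta$-acyclic hypergraph, edges with the same first node have different cardinalities, so $N\le r|V|$. Hence Theorem~\ref{th old} gives size $O(r|V|)$, which can be quadratic in $N$. The trivial lower bound is $N$, since every original variable must occur in some constraint. In this paper we determine where the worst case lies between these two bounds.

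\subsection{Our contribution}

Our main result replaces the ratio $r|V|/N$ between the two bounds by its logarithm.

\begin{restatable}{theorem}{Main}\label{th main}
Let $G=(V,E)$ be a $\beta$-acyclic hypergraph of rank $r$, and let $N=|V|+|E|$. Then $\MP_G$ has an extended formulation with
\[
O\Big(N\log\Big(2+\frac{r|V|}{N}\Big)\Big)
\]
variables and inequalities. Each inequality involves at most three variables, and all coefficients and right-hand sides are $0,\pm1$. The formulation can be constructed in polynomial time.
\end{restatable}

This bound is $O(N\log r)$, and it is also $O(r|V|)$. It is $o(r|V|)$ whenever $N=o(r|V|)$, which is the entire range in which the order of Theorem~\ref{th old} could be improved. For example, let $V=[2k]$ and let $E$ consist of all intervals of $k$ consecutive nodes. With the natural order of the nodes, the formulation of~\cite{DK24} has $\Theta(k^2)$ inequalities. Ours has $O(k\log k)$, which is asymptotically less than the number of ones in the incidence matrix of $G$. We have not optimized constants, so the improvement is an asymptotic one.

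Our second result shows that the logarithm cannot be removed.

\begin{restatable}{theorem}{Lower}\label{th lower}
For all integers $8\le r\le n$, there is a $\beta$-acyclic hypergraph $G$ with at most $n$ nodes, at most $n$ edges, and rank at most $r$, such that every extended formulation of $\MP_G$ with real coefficients has size $\Omega(n\log^2 r/\log n)$.
\end{restatable}

Thus the worst-case size for $\beta$-acyclic hypergraphs is $\Theta(N\log N)$. This remains true if the rank is restricted to be at most $N^\varepsilon$, for any fixed $\varepsilon>0$. Note that Theorem~\ref{th lower} counts nonzero coefficients. It does not exclude formulations with fewer but dense constraints.

To prove Theorem~\ref{th main}, we view the system of~\cite{DK24} as a set of monotonicity conditions on the incidence matrix of $G$. We cut this matrix into parts that can be drawn in the plane, and we project out the interior of each part. The main tool is a formulation for projections of monotone arrays (Theorem~\ref{th array}), whose size depends on how the retained entries are placed. For our parts, these sizes telescope along the rows and columns of the matrix.

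The combinatorial background is the theory of $\Gamma$-free matrices~\cite{AF84}. Spinrad~\cite{Spi95} showed that there are $2^{\Theta(n\log^2n)}$ such matrices of order $n$, and Chakraborty and Jo~\cite{CJ26} recently gave a labeling scheme of matching size. Like theirs, our decomposition groups entries by the logarithm of the size of a component, a device also used for mergeable trees~\cite{GKSTW11}. These works concern encodings and data structures rather than polytopes. Other borrowed ideas are credited where they are used.

\paragraph{Outline.}
Section~\ref{sec system} restates the formulation of~\cite{DK24} in matrix form. Section~\ref{sec arrays} deals with monotone arrays (see Theorem~\ref{th array}). In Section~\ref{sec sheets} we decompose the incidence matrix and obtain a formulation of size $O(N\log N)$ (see Theorem~\ref{th nlogn}). In Section~\ref{sec rank} we apply this result to small auxiliary hypergraphs and prove Theorem~\ref{th main}. Section~\ref{sec lower} contains the proof of Theorem~\ref{th lower}.

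\section{The nest point system}\label{sec system}

In this section, we fix notation and present the system that we will compress. Let $G=(V,E)$ be $\beta$-acyclic. We assume that $V=[n]$ and that $1,\dots,n$ is a nest point sequence; such an ordering can be found in polynomial time~\cite{Dur12,DK24}. For $S\subseteq V$, let $S_{\ge v}:=\{u\in S:u\ge v\}$, and define $S_{>v}$ likewise. For a binary vector $z$, we write $z(S):=\prod_{v\in S}z_v$.

Let $E^+:=E\cup\{\{v\}:v\in V\}$, so that $|E^+|=N$, and identify $z_{\{v\}}$ with $z_v$. Order $E^+$ by increasing value of $\sum_{v\in e}2^v$. Then
\begin{equation}\label{gamma}
v\in f\cap e \text{ and } f<e\quad\Longrightarrow\quad f_{\ge v}\subseteq e_{\ge v}.
\end{equation}
Indeed, the two sets are nested. If $e_{\ge v}\subsetneq f_{\ge v}$, then the largest node on which $e$ and $f$ differ lies in $f$, and so $e<f$.

A \emph{cell} is a pair $(v,e)$ with $v\in e\in E^+$. It lies in \emph{row} $v$ and in \emph{column} $e$. Rows and columns are called \emph{lines}, and the cells of a line are ordered by their other coordinate. The first cell of row $v$ is $(v,\{v\})$.

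The next lemma is a reformulation of Theorem~7 in~\cite{DK24}. We include a short proof.

\begin{lemma}\label{lem system}
A vector $z\in\R^{V\cup E}$ belongs to $\MP_G$ if and only if there are numbers $x(p),d(p)$, one pair for each cell $p$, that satisfy the following conditions.
\begin{itemize}
\item[(a)] In each column $e$, the first cell $p$ has $x(p)=z_e$, consecutive cells $p,q$ have $x(p)+d(p)=x(q)$, and the last cell $p$ has $x(p)+d(p)=1$.
\item[(b)] Along each row, both $x$ and $d$ are nonnegative and nonincreasing.
\end{itemize}
\end{lemma}

\begin{proof}
If $z$ is a binary point of $\MP_G$, then by~\eqref{gamma} the values
\begin{equation}\label{natural}
x(v,e)=z(e_{\ge v}),\qquad d(v,e)=(1-z_v)\,z(e_{>v})
\end{equation}
satisfy (a) and (b). Convexity gives the ``only if'' part.

For the converse, we construct binary random variables $Z_n,\dots,Z_1$, in this order, such that $\Ex Z(e_{\ge v})=x(v,e)$ for every cell $(v,e)$. By (a), this shows that $z\in\MP_G$.

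Suppose that $Z_n,\dots,Z_{v+1}$ have been constructed. Let $f_1<\dots<f_k$ be the members of $E^+$ containing $v$. Let $x_i,d_i$ be the values at $(v,f_i)$, and put $x_{k+1}=d_{k+1}=0$. By (a), we have $\Ex Z((f_i)_{>v})=x_i+d_i$. Let $\tau$ be the largest $i$ with $Z((f_i)_{>v})=1$; it exists because $f_1=\{v\}$. The sets $(f_i)_{>v}$ are nested, so
\[
\Pr(\tau=i)=(x_i-x_{i+1})+(d_i-d_{i+1}).
\]
Both terms are nonnegative by (b). We can therefore choose $Z_v$ with $\Pr(Z_v=1,\ \tau=i)=x_i-x_{i+1}$ for all $i$. Then $\Ex Z((f_i)_{\ge v})=\Pr(Z_v=1,\ \tau\ge i)=x_i$.
\end{proof}

A \emph{unit formulation} is an extended formulation whose coefficients and right-hand sides are $0,\pm1$. By introducing variables for partial sums, we can turn a unit formulation of size $s$ into one with $O(s)$ inequalities, each involving at most three variables. It therefore suffices to construct small unit formulations.

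\section{Projections of monotone arrays}\label{sec arrays}

In this section, we develop the building block of our formulation. No hypergraphs are involved.

A point $(i,j)\in\Z^2$ lies in row $i$ and column $j$. Row numbers increase upward, and column numbers increase to the right. We write $p\le q$ for the componentwise order, and $p\ll q$ if both components of $p$ are strictly smaller than those of $q$. A \emph{chain} is a set totally ordered by $\ll$. A \emph{staircase} is a set that contains no two points $p\ll q$.

A \emph{weighting} of a finite set $M\subset\Z^2$ is a map $w:M\to(0,1]$ whose sum over every chain in $M$ is at most one. We say that $M$ has \emph{cost at most $C$} if it has a weighting with
\[
\sum_{p\in M}\Big(1+\log\frac1{w(p)}\Big)\le C.
\]
This is a variant of the entropy of a partial order~\cite{KK95}. Taking subsets or translating does not increase the cost. A staircase $M$ has cost at most $|M|$. A union of $k$ sets, each of cost at most $C$, has cost at most $k(1+\log k)C$, as one sees by dividing all weights by $k$.

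A \emph{horizontal} (resp.\ \emph{vertical}) \emph{segment} is a finite nonempty set of consecutive points of a row (resp.\ column). It has two \emph{ends}, which may be the same point. Let $\mathcal Q$ be a finite family of pairwise disjoint vertical segments in the columns $j\ge1$. An array $g:\Z^2\to\R$ is \emph{$\mathcal Q$-monotone} if it vanishes outside these segments, and on each segment it is nonnegative and nondecreasing upward. We denote its partial row sums by
\[
\sigma_g(i,j):=\sum_{j'\le j}g(i,j').
\]

\begin{theorem}\label{th array}
Let $T\subset\Z^2$ be finite. Suppose that $T$ and the ends of the segments in $\mathcal Q$ lie in a set of cost at most $C$. Then the cone
\[
\big\{(\sigma_g(p))_{p\in T}: g\text{ is $\mathcal Q$-monotone}\big\}
\]
has a unit formulation of size $O(C)$.
\end{theorem}

We derive the theorem from a statement about words. A family of words is \emph{built with $t$ concatenations} if all its nonempty members can be obtained from single letters in $t$ steps, where each step concatenates two words that are already available. The first lemma is the standard sliding window technique~\cite{vH92}.

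\begin{lemma}\label{lem window}
Consider a word of length $t$ and a sequence of $k$ nonempty intervals in $[t]$ whose left ends and right ends are both nondecreasing. The corresponding subwords can be built with $2t+k$ concatenations.
\end{lemma}

\begin{proof}
Let $c_0=0$. Given $c_i$, let $c_{i+1}$ be the right end of the first interval whose left end exceeds $c_i$. If there is no such interval, set $c_{i+1}=t$ and stop. By monotonicity, an interval with left end in $(c_i,c_{i+1}]$ has its right end in $[c_{i+1},c_{i+2}]$. Cut the word after each position $c_i$, and build all prefixes and suffixes of the parts. This takes at most $2t$ concatenations. Each required subword is a suffix of one part followed by a possibly empty prefix of the next.
\end{proof}

\begin{lemma}\label{lem words}
Let $\mathcal H$ be a family of pairwise disjoint horizontal segments, and let $\mathcal Q$ be a family of pairwise disjoint vertical segments. Suppose that all their ends lie in a set $M$ of cost at most $C$. For $Q\in\mathcal Q$, let $W_Q$ be the word over the alphabet $\mathcal H$ that lists the segments met by $Q$, from bottom to top. Then the words $W_Q$, $Q\in\mathcal Q$, can be built with $O(C)$ concatenations.
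\end{lemma}

\begin{proof}
We use recursion on slightly more general objects. An \emph{instance} consists of pairwise disjoint horizontal segments, each carrying a word that is already built, and of pairwise disjoint vertical segments, which may now be unbounded. The task is to build, for each vertical segment, the concatenation of the words it meets from bottom to top. Each end of a segment is either \emph{marked} or \emph{free}, subject to the following rules.
\begin{itemize}
\item A marked end is an end of an original segment, at its original position.
\item A free end of a vertical segment is at infinity.
\item If the right end of a horizontal segment is free, then no horizontal segment in the same or a higher row reaches further to the right.
\item If the left end of a horizontal segment is free, then no horizontal segment in the same or a lower row reaches further to the left.
\end{itemize}
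In the initial instance, all ends are marked and each horizontal segment carries its own letter.

\begin{claim}\label{cl reduce}
At the price of $O(t)$ concatenations, an instance with $t$ segments and $k$ marked ends reduces to an instance with $O(k+1)$ segments and the same marked ends.
\end{claim}

\begin{cpf}
The rows that contain no marked end form at most $k+1$ maximal intervals, which we call strips. A vertical segment either spans a strip or avoids it.

Consider a strip that contains horizontal segments $H_1,\dots,H_m$, listed from bottom to top, where $H_i$ occupies the columns $[a_i,b_i]$. All their ends are free. Hence they lie in distinct rows, and $a_1\ge\dots\ge a_m$ and $b_1\ge\dots\ge b_m$. The indices $i$ with $j\in[a_i,b_i]$ thus form an interval, both ends of which are nonincreasing in $j$. There are at most $2m+1$ different intervals of this kind. By Lemma~\ref{lem window}, we can build the words of all these intervals, and the word of the full interval $[m]$, with $O(m)$ concatenations.

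Replace $H_1,\dots,H_m$ by a single segment that lies in the row of $H_1$, occupies the columns $[a_1,b_m]$, has two free ends, and carries the word of $[m]$. If $a_1>b_m$, simply delete them. The new segment is contained in $H_1$, and it has the left end of $H_1$ and the last column of $H_m$. So the rules still hold. We do this in every strip.

Consider a vertical segment in column $j$ that spans the strip. If $j\in[a_1,b_m]$, the replacement does not change its word. If $j<a_1$, it meets no horizontal segment below the strip, so it loses only a prefix of its word. If $j>b_m$, it meets none above the strip, so it loses only a suffix. Over all strips, a vertical segment therefore loses at most one nonempty prefix and one nonempty suffix. Both have been built, so two concatenations restore its word.

At most $k$ horizontal segments have a marked end. Every other one is alone in its row, so at most $3k+1$ horizontal segments remain in total. The vertical segments without marked ends are full columns, so they meet only $O(k+1)$ different sets of horizontal segments. We keep one of them for each set.
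\end{cpf}

Next, we split instances along staircases. Let $w$ be a weighting of $M$ that witnesses the bound $C$. As in~\cite{CFJJM10}, we turn the weights into subintervals of $[0,1]$. For $p\in M$, let $h(p)$ be the largest weight of a chain in $M$ with top element $p$. For $q\in\Z^2$, define
\[
\lo(q):=\max\{h(p):p\in M,\ p\ll q\},\qquad \hi(q):=\max\{h(p):p\in M,\ p\le q\},
\]
where an empty maximum is zero. Both functions are nondecreasing, and $0\le\lo\le\hi\le1$. Moreover,
\begin{equation}\label{lohi}
\hi(p)-\lo(p)\ge w(p)\ \text{ for }p\in M,\qquad \hi(q)\le\lo(q')\ \text{ for }q\ll q'.
\end{equation}
For $\theta\in(0,1)$, partition $\Z^2$ into
\[
\Omega^-:=\{\hi\le\theta\},\qquad \Omega^0:=\{\lo\le\theta<\hi\},\qquad \Omega^+:=\{\lo>\theta\}.
\]
With respect to $\le$, the set $\Omega^-$ is closed downward and $\Omega^+$ is closed upward. By~\eqref{lohi}, the set $\Omega^0$ is a staircase.

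\begin{claim}\label{cl split}
At the price of $O(t)$ concatenations, an instance with $t$ segments reduces to two instances with at most $t$ segments each. The first inherits only the marked ends in $\Omega^-$, and the second only those in $\Omega^+$.
\end{claim}

\begin{cpf}
The word of a vertical segment is the concatenation of the words that it collects in $\Omega^-$, in $\Omega^0$, and in $\Omega^+$.

List the points of $\Omega^0$ where a horizontal and a vertical segment cross, by increasing row, and within a row by decreasing column. Since $\Omega^0$ is a staircase, the columns are nonincreasing along the whole list. Hence the points on any one segment are consecutive in the list. Two points cannot share both of their segments, so every point is the first listed point of some segment. There are thus at most $t$ points, and we build the words collected in $\Omega^0$ directly.

To form the first instance, discard all segments that avoid $\Omega^-$. Intersect each remaining horizontal segment with $\Omega^-$, and declare its right end free if it has been shortened. If a remaining vertical segment has a marked top end outside $\Omega^-$, move this end to infinity and declare it free. Since $\Omega^-$ is closed downward, the rules hold, the vertical segments stay disjoint, and each of them has exactly the word it collected in $\Omega^-$. The second instance is formed symmetrically from $\Omega^+$.
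\end{cpf}

We now describe the recursion. Each instance comes with a closed interval $J$ that contains $[\lo(p),\hi(p)]$ for all its marked ends $p$. Initially $J=[0,1]$. We first apply Claim~\ref{cl reduce}. If there are no marked ends, we finish with $O(1)$ concatenations. Otherwise we apply Claim~\ref{cl split} with $\theta$ the midpoint of $J$, and pass the two halves of $J$ to the two new instances.

After its reduction, an instance with $k\ge1$ marked ends has $O(k)$ segments. Splitting it, reducing its two children, and finishing the children without marked ends takes $O(k)$ concatenations. An end at $p$ is marked in at most one instance at each depth. By~\eqref{lohi}, it is marked only at depths at most $\log(1/w(p))$. Each point of $M$ carries at most four ends. The total number of concatenations, including the first reduction, is therefore $O\big(\sum_{p\in M}(1+\log(1/w(p)))\big)=O(C)$.
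\end{proof}

It remains to turn concatenations into linear constraints. This step is a form of disjunctive programming~\cite{Bal98}, in the spirit of the formulations derived from dynamic programs in~\cite{MRC90}.

\begin{proof}[Proof of Theorem~\ref{th array}]
We have $\sigma_g(i,j)=0$ for $j\le0$, so we may assume that $T$ lies in the columns $j\ge1$. For each $p\in T$, take the horizontal segment that ends at $p$ and starts just after the previous point of $T$ in its row, or in column~$1$ if there is no such point. Let $\mathcal H$ be the family of these segments, and let $g(H)$ be the sum of $g$ over $H$. One equation per point of $T$, with at most three terms, expresses the values $\sigma_g(p)$ through the values $g(H)$. So it suffices to describe the possible vectors $(g(H))_{H\in\mathcal H}$.

The ends of the segments in $\mathcal H$ lie in $T$, in a translate of $T$, and in a staircase of at most $|T|$ points of column~$1$. By Lemma~\ref{lem words}, the words $W_Q$ can be built with $O(C)$ concatenations. We discard concatenations that involve the empty word, repeat an earlier result, or are not used for any $W_Q$. No remaining word repeats a letter.

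For a nonempty word $X$, let $\chi(X)\in\R^{\mathcal H}$ count its letters. Let $\mathcal C(X)$ be the convex hull of the vectors $\chi(X')$, where $X'$ ranges over the nonempty suffixes of $X$. The $\mathcal Q$-monotone arrays are the nonnegative combinations of indicator functions of top parts of segments in $\mathcal Q$. Hence the possible vectors $(g(H))_{H\in\mathcal H}$ form the union of the Minkowski sums
\begin{equation}\label{minkowski}
\sum_X\lambda_X\,\mathcal C(X),
\end{equation}
where $\lambda_X\ge0$ if $X$ is one of the words $W_Q$, and $\lambda_X=0$ otherwise.

For a concatenation $X=YZ$, we have $\mathcal C(X)=\conv\big((\mathcal C(Y)+\chi(Z))\cup\mathcal C(Z)\big)$. Thus, for $\mu,\nu\ge0$,
\begin{equation}\label{expand}
\mu\,\mathcal C(X)+\nu\chi(X)=\bigcup_{\substack{\alpha,\beta\ge0\\ \alpha+\beta=\mu}}\Big(\alpha\,\mathcal C(Y)+\nu\chi(Y)+\beta\,\mathcal C(Z)+(\nu+\alpha)\chi(Z)\Big).
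\end{equation}
Start from~\eqref{minkowski} and apply~\eqref{expand} to the concatenations, from the last to the first. After each step, collect terms using $a\,\mathcal C+b\,\mathcal C=(a+b)\,\mathcal C$, which holds for convex $\mathcal C$ and $a,b\ge0$. In the end only letters $H$ remain, and $\mathcal C(H)=\{\chi(H)\}$. Denote by $\mu_X$ and $\nu_X$ the coefficients collected for $\mathcal C(X)$ and $\chi(X)$. Together with the conditions on $\lambda$, we obtain the description
\begin{align*}
\mu_X&=\lambda_X+\sum_{W=XZ}\alpha_W+\sum_{W=YX}\beta_W &&\text{for every letter or built word }X,\\
\nu_X&=\sum_{W=XZ}\nu_W+\sum_{W=YX}(\nu_W+\alpha_W)&&\text{for every letter or built word }X,\\
\mu_X&=\alpha_X+\beta_X,\qquad \alpha_X,\beta_X\ge0&&\text{for every concatenation }X,\\
g(H)&=\mu_H+\nu_H&&\text{for every letter }H.
\end{align*}
Here the sums range over the concatenations $W$ with first part $X$ and with second part $X$, respectively. Each letter and each concatenation contributes $O(1)$ nonzero coefficients, all equal to $\pm1$.
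\end{proof}

\section{Decomposition of incidence matrices}\label{sec sheets}

In this section, we partition the cells of a $\beta$-acyclic hypergraph into parts to which Theorem~\ref{th array} applies. This yields a formulation of size $O(N\log N)$.

\subsection{Sheets}

The \emph{incidence graph} is the bipartite graph with sides $V$ and $E^+$ whose edges are the cells. For a cell $p=(v,e)$, consider the subgraph induced by the nodes $u\le v$ and the sets $f\le e$. Let $K(p)$ be the vertex set of its connected component that contains $v$ and $e$. Note that $|K(p)|\le2N$. We compare cells componentwise.

\begin{lemma}\label{lem K}
Let $p=(u,e)$ and $q=(v,f)$ be cells with $u\le v$ and $K(p)\cap K(q)\ne\emptyset$.
\begin{itemize}
\item[(i)] If $e\le f$, then $K(p)\subseteq K(q)$. In particular, the sets $K(\cdot)$ grow along every line.
\item[(ii)] If $f\le e$, then $(v,e)$ is a cell.
\end{itemize}
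\end{lemma}

\begin{proof}
In (i), the set $K(p)$ is connected in the subgraph that defines $K(q)$, and the inclusion follows.

In (ii), $v$ and $e$ are connected in the subgraph induced by the nodes up to $v$ and the sets up to $e$. Let $v=v_0,f_0,v_1,f_1,\dots,v_t,f_t=e$ be a shortest path in this subgraph, and suppose that $t\ge1$. Then $v_1<v_0$. If $v_i<v_{i-1}$, then $f_i<f_{i-1}$, since otherwise \eqref{gamma} applied at $v_i$ gives $v_{i-1}\in f_i$, which shortens the path. If $f_i<f_{i-1}$ and $i<t$, then $v_{i+1}<v_i$, since otherwise \eqref{gamma} gives $v_{i+1}\in f_{i-1}$, which also shortens the path. By induction, $e=f_t<f_0\le e$, a contradiction. Hence $t=0$ and $v\in e$.
\end{proof}

Fix a linear order $\pi$ on the vertices of the incidence graph. The \emph{label} of a cell $p$ is the first element of $K(p)$ in this order, and its \emph{level} is $\lfloor\log|K(p)|\rfloor$. A \emph{sheet} is a nonempty set consisting of all cells with a given label and a given level.

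If $p,q$ belong to a sheet and $K(p)\subseteq K(p')\subseteq K(q)$, then $p'$ belongs to the same sheet. So a line that meets a sheet does so in a set of consecutive cells, which we call a \emph{run} of that line. Row runs and column runs are always regarded as different objects. Let $R$ be a run in a sheet of level $k$. Put $\omega(R):=|K(p)|$ if $p$ is the cell just before $R$ in its line, and $\omega(R):=1$ if there is no such cell. Define
\[
\kappa(R):=1+\log\frac{2^{k+1}}{\omega(R)}\ \ge1 .
\]
For a sheet $\Pi$, let $\kappa(\Pi)$ be the sum of $\kappa(R)$ over its row runs and column runs.

We choose $\pi$ at random, as in the least-element technique of~\cite{Coh97}.

\begin{lemma}\label{lem total}
An order $\pi$ with $\sum_\Pi\kappa(\Pi)=O(N\log(2N))$ can be found in polynomial time.
\end{lemma}

\begin{proof}
For a uniformly random $\pi$, consecutive cells $p,q$ of a line have different labels with probability
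\[
1-\frac{|K(p)|}{|K(q)|}\le\ln\frac{|K(q)|}{|K(p)|}.
\]
So the expected number of label changes along a line is at most $\ln(2N)$. The level changes at most $\log(2N)$ times along a line, and there are at most $2N$ lines. Hence some $\pi$ yields $O(N\log(2N))$ runs. It can be found by the method of conditional expectations: given an initial part of $\pi$, the probability above is $0$ or $1$ if this part meets $K(q)$, and is unchanged otherwise.

If $q$ is the last cell of a run $R$, then $\kappa(R)\le2+\log(|K(q)|/\omega(R))$. The next run $R'$ of the same line has $\omega(R')=|K(q)|$. So these logarithms telescope, and they sum to at most $\log(2N)$ on each line.
\end{proof}

We next describe the shape of a fixed sheet $\Pi$ of level $k$. Let $v_1<\dots<v_s$ be the rows and $e_1<\dots<e_t$ the columns that meet $\Pi$. We identify the pair $(v_i,e_j)$ with the point $(i,j)$. Let $D$ be the set of points $p\in[s]\times[t]$ such that $p\le q$ for some $q\in\Pi$. We use the following notation:
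\begin{itemize}
\item in row $i$, the first point of $\Pi$ is $(i,a_i)$, and the last point of $D$ is $(i,b_i)$;
\item in column $j$, the first point of $\Pi$ is $(c_j,j)$, and the last point of $D$ is $(h_j,j)$.
\end{itemize}
The sequences $(b_i)$ and $(h_j)$ are nonincreasing.

Let $U\supseteq\Pi$ be the set of all cells $p$ of $G$ such that $K(p)$ contains the label of $\Pi$ and $|K(p)|\ge2^k$. The sets $K(p)$, $p\in U$, intersect pairwise. Lemma~\ref{lem K} therefore gives the following properties.
\begin{itemize}
\item[(U1)] A cell that comes after a cell of $U$ in some line belongs to $U$.
\item[(U2)] If $(u,e),(v,f)\in U$ with $u\le v$ and $f\le e$, then $(v,e)\in U$.
\item[(U3)] If $p\in U$ and $p\le q$ for some $q\in\Pi$, then $p\in\Pi$.
\end{itemize}
For (U3), note that $K(p)\subseteq K(q)$. So the label of $q$ is also the first element of $K(p)$, and $2^k\le|K(p)|<2^{k+1}$.

\begin{lemma}\label{lem sheet}
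\begin{itemize}
\item[(i)] A point $(i,j)\in D$ belongs to $\Pi$ if and only if $j\ge a_i$ and $i\ge c_j$.
\item[(ii)] Each of the sets $\{(c_j,j):j\in[t]\}$ and $\{(i,a_i):i\in[s]\}$ has cost at most $\kappa(\Pi)$.
\end{itemize}
\end{lemma}

\begin{proof}
In (i), necessity is clear. For sufficiency, apply (U2) to $(c_j,j)$ and $(i,a_i)$, and then apply (U3).

For (ii), consider the first set. Let $p=(v,e)$ be the first cell of a column run $R$ of $\Pi$, and give it the weight $\omega(R)/2^{k+1}$. It suffices to show that this is a weighting. Let $L(p):=K(p^-)$ if $p$ is immediately preceded by a cell $p^-=(u,e)$ in its column, and let $L(p):=\{e\}$ otherwise. Then $L(p)\subseteq K(p)$ and $|L(p)|=\omega(R)$.

We show that $L(p)\cap K(q)=\emptyset$ for every $q=(v',e')\in\Pi$ with $q\ll p$. If $L(p)=\{e\}$, this follows from $e'<e$. Otherwise, suppose that $K(p^-)$ meets $K(q)$. If $u\ge v'$, then Lemma~\ref{lem K}(i) gives $K(q)\subseteq K(p^-)\subseteq K(p)$. So $p^-\in\Pi$, contrary to the choice of $p$. If $u<v'$, then by Lemma~\ref{lem K}(ii) the pair $(v',e)$ is a cell strictly between $p^-$ and $p$, which is again impossible.

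Along a chain, the sets $L(p)$ are thus pairwise disjoint. By Lemma~\ref{lem K}(i), they all lie in $K(p^*)$, where $p^*$ is the top element of the chain. Since $|K(p^*)|<2^{k+1}$, the weights on the chain sum to at most one.

The statement of Lemma~\ref{lem K} is symmetric in rows and columns, so the same argument applies to the second set.
\end{proof}

\subsection{A convex hull characterization}

We now rewrite the system of Lemma~\ref{lem system} with one array for each sheet. For a sheet $\Pi$ as above, let $D^+:=\{(i,j):j\in[t],\ i\in[h_j+1]\}$. Introduce a variable $y(i,j)$ for each $(i,j)\in D^+$. We put $y(i,0):=1$ and abbreviate $\delta(i,j):=y(i+1,j)-y(i,j)$. The constraints of the sheet are
\begin{align}
y(i,j-1)&\ge y(i,j)&&\forall (i,j)\in D^+,\label{sA}\\
\delta(i,j-1)&\ge\delta(i,j)&&\forall (i,j)\in D\text{ with }j\ne a_i,\label{sB}\\
\delta(i,a_i-1)&=0&&\forall i\in[s].\label{sC}
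\end{align}
For the run $R$ of $\Pi$ in column $j$, define
\[
\rin(R):=y(c_j,j),\qquad \rout(R):=y(h_j+1,j).
\]
For the run $R$ of $\Pi$ in row $i$, define the pairs
\[
\rin(R):=\big(y(i,a_i),\delta(i,a_i)\big),\qquad \rout(R):=\big(y(i,b_i),\delta(i,b_i)\big).
\]
Different sheets have different variables. They are linked along each line of $G$. If $R_1,\dots,R_m$ are the runs of the line, in order, we impose
\begin{align}
&\rin(R_1)=z_e,\quad \rout(R_l)=\rin(R_{l+1})\ \ \forall l<m,\quad \rout(R_m)=1&&\text{for a column }e,\label{lcol}\\
&\rout(R_l)\ge\rin(R_{l+1})\ \ \forall l<m,\quad \rout(R_m)\ge(0,0)&&\text{for a row}.\label{lrow}
\end{align}

\begin{proposition}\label{prop sheets}
The constraints \eqref{sA}--\eqref{sC} of all sheets, together with \eqref{lcol} and \eqref{lrow}, form an extended formulation of $\MP_G$.
\end{proposition}

\begin{proof}
Given arrays $y$, we define $x(p):=y(i,j)$ and $d(p):=\delta(i,j)$ for each cell $p=(i,j)$ of each sheet. We start with a consequence of the constraints of a single sheet.

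\begin{claim}\label{cl column}
Assume \eqref{sB} and \eqref{sC}, and let $p$ be a cell of a column run $R$. If $q$ is the next cell of $R$, then $x(p)+d(p)=x(q)$. If $p$ is the last cell of $R$, then $x(p)+d(p)=\rout(R)$.
\end{claim}

\begin{cpf}
Let $p=(i,j)$, so that $x(p)+d(p)=y(i+1,j)$. It suffices to show that $\delta(i',j)=0$ whenever $i<i'\le h_j$ and $(i',j)\notin\Pi$. By Lemma~\ref{lem sheet}(i), we then have $j<a_{i'}$. Hence $0=\delta(i',0)\ge\delta(i',j)\ge\delta(i',a_{i'}-1)=0$.
\end{cpf}

Suppose that $(z,y)$ satisfies the whole system. Claim~\ref{cl column} and~\eqref{lcol} give condition (a) of Lemma~\ref{lem system}. By~\eqref{sA} and~\eqref{sB}, both $y(i,\cdot)$ and $\delta(i,\cdot)$ are nonincreasing on $[a_i,b_i]$. Together with~\eqref{lrow}, this gives condition (b). So $z\in\MP_G$.

Conversely, let $z$ be a binary point of $\MP_G$. Fix a sheet $\Pi$ and its set $U$. For $e\in E^+$, let
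\[
F(e):=\{v\in V:(v,f)\in U\text{ for some }f\le e\}.
\]
These sets grow with $e$. By (U1) and (U2),
\begin{equation}\label{Fe}
F(e)_{\ge v}=e_{\ge v}\qquad\forall (v,e)\in U.
\end{equation}
With $v_0:=0$, we set
\[
y(i,j):=z\big(F(e_j)_{>v_{i-1}}\big)\qquad\forall(i,j)\in D^+.
\]
Then \eqref{sA} holds.

Let $(i,j)\in D$. By (U3), every $(v,f)\in U$ with $v\le v_i$ and $f\le e_j$ belongs to $\Pi$. Therefore the set of nodes $v\in F(e_j)$ with $v_{i-1}<v\le v_i$ is empty if $j<a_i$, and equals $\{v_i\}$ if $j\ge a_i$. It follows that $\delta(i,j)=0$ for $j<a_i$, and that
\begin{equation}\label{yvalues}
y(i,j)=z\big(F(e_j)_{\ge v_i}\big),\qquad \delta(i,j)=(1-z_{v_i})\,z\big(F(e_j)_{>v_i}\big)\qquad\text{for }a_i\le j\le b_i.
\end{equation}
This proves \eqref{sB} and \eqref{sC}.

By~\eqref{Fe} and~\eqref{yvalues}, the resulting values $x(p),d(p)$ are those in~\eqref{natural}. They satisfy condition (a) of Lemma~\ref{lem system}, so Claim~\ref{cl column} yields~\eqref{lcol}.

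It remains to check~\eqref{lrow}. Let $R$ be the run of $\Pi$ in row $i$. By~\eqref{yvalues}, $\rout(R)\ge(0,0)$. Suppose that $R$ is followed by a run $R'$ with first cell $q=(v_i,e)$. By (U1), $q\in U\setminus\Pi$. Since $(i,b_i)\in D$, property (U3) forces $e>e_{b_i}$. Thus
\[
F(e_{b_i})_{\ge v_i}\subseteq F(e)_{\ge v_i}=e_{\ge v_i}.
\]
Comparing~\eqref{yvalues} with~\eqref{natural}, we obtain $\rout(R)\ge(x(q),d(q))=\rin(R')$. Hence every binary point of $\MP_G$ extends to a solution, and by convexity so does every point of $\MP_G$.
\end{proof}

\begin{theorem}\label{th nlogn}
For every $\beta$-acyclic hypergraph $G$, a unit formulation of $\MP_G$ of size $O(N\log(2N))$ can be constructed in polynomial time.
\end{theorem}

\begin{proof}
Choose $\pi$ as in Lemma~\ref{lem total}, and fix a sheet $\Pi$. Let $g(i,j):=y(i,j-1)-y(i,j)$ on $D^+$, and let $g:=0$ elsewhere. This is an invertible change of variables, with $y=1-\sigma_g$ on $D^+$. For $(i,j)\in D$, we have
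\[
\delta(i,j-1)-\delta(i,j)=g(i+1,j)-g(i,j).
\]
So \eqref{sA} and \eqref{sB} say exactly that $g$ is $\mathcal Q$-monotone, where $\mathcal Q$ arises from the columns of $D^+$ by cutting between $(i,a_i)$ and $(i+1,a_i)$ for every $i\in[s]$.

Let $T$ be the set of points of $D^+$ whose variables occur in \eqref{sC}, \eqref{lcol}, or \eqref{lrow}. The set $T$ and the ends of the segments in $\mathcal Q$ are covered by a bounded number of translates of the five sets
\[
\{(i,a_i)\}_{i\in[s]},\quad \{(c_j,j)\}_{j\in[t]},\quad \{(i,b_i)\}_{i\in[s]},\quad \{(h_j,j)\}_{j\in[t]},\quad \{(1,j)\}_{j\in[t]}.
\]
The first two have cost at most $\kappa(\Pi)$ by Lemma~\ref{lem sheet}(ii). The other three are staircases with at most $s+t\le\kappa(\Pi)$ points. By Theorem~\ref{th array}, the projection of \eqref{sA}--\eqref{sB} onto the variables $y(p)$, $p\in T$, has a unit formulation of size $O(\kappa(\Pi))$.

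Substitute these formulations for \eqref{sA}--\eqref{sB} in Proposition~\ref{prop sheets}. The remaining constraints have $O(1)$ nonzero coefficients per run, all equal to $\pm1$. Lemma~\ref{lem total} gives the claimed size. All weightings used are explicit, and all constructions take polynomial time.
\end{proof}

\section{Extended formulations and the rank of hypergraphs}\label{sec rank}

In this section, we replace the factor $\log(2N)$ in Theorem~\ref{th nlogn} by $\log(2+rn/N)$. To do so, we split the nest point system into blocks whose size is polynomial in
\[
B:=\lceil rn/N\rceil,
\]
and we represent each block by a small $\beta$-acyclic hypergraph.

\subsection{Blocks}

The \emph{suffixes} of a set $S\subseteq V$ are the sets $S_{\ge v}$ with $v\in S$. Let $\mathcal P$ be the family of all suffixes of members of $E^+$. For $S\in\mathcal P$, let $S^-:=S\setminus\{\min S\}$, which is either empty or in $\mathcal P$. By~\eqref{gamma}, the members of $\mathcal P$ with a given minimum are totally ordered by inclusion.

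Consider variables $z_S$, $S\in\mathcal P$, and put $z_\emptyset:=1$. For each $v\in V$, consider the inequalities
\begin{align}
z_S&\ge z_T,& z_{S^-}-z_S&\ge z_{T^-}-z_T&&\text{for consecutive sets $S\subsetneq T$ with minimum }v,\label{pA}\\
z_S&\ge0,& z_{S^-}-z_S&\ge0&&\text{for the largest set $S$ with minimum }v.\label{pB}
\end{align}
They hold if $z_S=z(S)$ for a binary vector $z$. Conversely, the restriction of any solution to $V\cup E$ lies in $\MP_G$. This follows from Lemma~\ref{lem system}, with $x(v,e)=z_{e_{\ge v}}$ and $d(v,e)=z_{e_{>v}}-z_{e_{\ge v}}$.

The \emph{band} of $S\in\mathcal P$ is the number $\lceil|S|/B\rceil$. A \emph{group} is a nonempty set consisting of all members of $\mathcal P$ with a given minimum and a given band. The members of a group have different cardinalities, so there are at most $B$ of them. The number of groups is at most $n\lceil r/B\rceil\le2N$.

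\begin{lemma}\label{lem blocks}
In polynomial time, $\mathcal P$ can be partitioned into \emph{blocks}, each a union of at most $B^2$ groups of the same band, such that the families
\[
\mathcal T_Y:=\{S^-: S\in Y,\ S^-\ne\emptyset,\ S^-\notin Y\}
\]
of the blocks $Y$ satisfy $\sum_Y|\mathcal T_Y|\le5N$.
\end{lemma}

\begin{proof}
For a group $\gamma$, let $S_\gamma$ be its largest member. Let $A(\gamma)$ be the set of groups in the band of $\gamma$ that contain a suffix of $S_\gamma$. Then $\gamma\in A(\gamma)$ and $|A(\gamma)|\le B$.

Suppose that $S\in\gamma$ and that a suffix $T$ of $S$ lies in the same band. Then the group of $T$ belongs to $A(\gamma)$. Indeed, $T\subseteq(S_\gamma)_{\ge\min T}\subseteq S_\gamma$, so the middle set has the same minimum and the same band as $T$.

If $S_\gamma^-$ is nonempty and lies in the band of $\gamma$, call its group the \emph{parent} of $\gamma$. The minimum increases from a group to its parent, so this defines a rooted forest on the groups. A root $\gamma$ has $A(\gamma)=\{\gamma\}$. If $\gamma$ has parent $\gamma'$, the previous paragraph applied to $S_\gamma^-$ gives $A(\gamma)\setminus\{\gamma\}\subseteq A(\gamma')$. By induction, each $\gamma^*\in A(\gamma)$ is $\gamma$ or an ancestor of $\gamma$, and $\gamma^*\in A(\xi)$ for every $\xi$ on the path from $\gamma$ to $\gamma^*$.

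As long as possible, choose a lowest group whose current subtree has at least $B^2$ groups, add it to a set $X$, and remove this subtree. Then $|X|\le2N/B^2$, and deleting $X$ from the original forest leaves components with fewer than $B^2$ groups. Each of these components forms a block, and so does each single group in $X$.

We first bound the size of $\mathcal T:=\bigcup_Y\mathcal T_Y$. Let $S$ and $S^-$ lie in different blocks. If their bands differ, then $|S^-|$ is a multiple of $B$. Each group contains at most one such set, so there are at most $2N$ of them. If their bands agree, the path from the group of $S$ to the group of $S^-$ contains some $\xi\in X$, and $S^-$ lies in a group of $A(\xi)$. There are at most $|X|B^2\le2N$ such sets. Hence $|\mathcal T|\le4N$.

Now fix a block $Y$. Every $S\in Y$ is a suffix of a member of $E^+$. So $S$ can be reached from a member of $Y\cap(E^+\cup\mathcal T)$ by repeatedly deleting the minimum, without leaving $Y$. Each starting set leads in this way to at most one $S$ with $S^-\notin Y$. Therefore $|\mathcal T_Y|\le|Y\cap(E^+\cup\mathcal T)|$, and summing over $Y$ completes the proof.
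\end{proof}

\subsection{The extended formulation}

We now have all the ingredients for our main result, which we restate.

\Main*

\begin{proof}
Take the blocks of Lemma~\ref{lem blocks}. Let $\mathcal K\subseteq\mathcal P$ consist of the members of $E^+$, the members of all families $\mathcal T_Y$, and the nonempty sets among $S$ and $S^-$ for every $S$ that is smallest or largest in its group. Then $|\mathcal K|=O(N)$. We keep only the variables $z_S$ with $S\in\mathcal K$.

For a block $Y$, define
\[
V_Y:=\{\{\min S\}:S\in Y\}\cup\mathcal T_Y,\qquad \mathcal K_Y:=(\mathcal K\cap Y)\cup\mathcal T_Y.
\]
For $S\subseteq V$, let $\widehat S:=\{T\in V_Y:T\subseteq S\}$. For $S\in Y\cup\mathcal T_Y\cup\{\emptyset\}$, the union of the members of $\widehat S$ equals $S$, by induction on $|S|$. Let $G_Y$ be the hypergraph with node set $V_Y$ whose edges are the sets $\widehat S$, $S\in\mathcal K_Y$, that have at least two elements.

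\begin{claim}\label{cl acyclic}
The hypergraph $G_Y$ is $\beta$-acyclic.
\end{claim}

\begin{cpf}
Order $V_Y$ by nondecreasing minimum. Let $T\in V_Y$ and $u=\min T$. If $T\in\widehat S$, then $u\in S$. On the nodes of $G_Y$ from $T$ onward, $\widehat S$ agrees with $\widehat{S_{\ge u}}$. The sets $S_{\ge u}$ in question are members of $\mathcal P$ with minimum $u$, so they are nested. Our order is thus a nest point sequence.
\end{cpf}

\begin{claim}\label{cl hat}
Let $S\in Y$, let $u=\min S$, and let $\Delta_u:=\{T\in V_Y:\min T=u\}$. Then $\widehat S=\widehat{S^-}\cup\Delta_u$.
\end{claim}

\begin{cpf}
A member of $\widehat S\setminus\widehat{S^-}$ contains $u$, so it lies in $\Delta_u$. It remains to show that every $T\in\Delta_u$ is contained in $S$. This is clear for $T=\{u\}$. Otherwise $T\in\mathcal T_Y$, so the band of $T$ is at most that of $S$. The bands cannot be equal, since $T$ would then lie in the group of $S$, and hence in $Y$. So $|T|<|S|$. As $S$ and $T$ are nested, $T\subseteq S$.
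\end{cpf}

Our formulation has two parts. The first consists of the inequalities~\eqref{pB} and of those inequalities~\eqref{pA} in which $S$ and $T$ lie in different groups. There are $O(N)$ of them, and they involve only kept variables. The second part consists, for every block $Y$, of the constraints
\begin{equation}\label{blockcon}
\zeta^Y\in\MP_{G_Y},\qquad z_S=\zeta^Y_{\widehat S}\quad\forall S\in\mathcal K_Y,
\end{equation}
where $\zeta^Y$ is a vector of new variables.

Let $z$ be a binary point of $\MP_G$. Set $z_S:=z(S)$, and let $\zeta^Y$ be the binary point of $\MP_{G_Y}$ with value $z(T)$ at each node $T$. Since the members of $\widehat S$ have union $S$, the constraints~\eqref{blockcon} hold. So does the first part.

Conversely, consider any solution. For each block $Y$, write $\zeta^Y$ as a convex combination of binary points of $\MP_{G_Y}$. This gives a random vector $Z\in\{0,1\}^{V_Y}$ with
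\begin{equation}\label{moments}
z_S=\Ex Z(\widehat S)
\end{equation}
for all $S\in\mathcal K_Y$. We use~\eqref{moments} to define $z_S$ for $S\in Y\setminus\mathcal K$. Since the blocks partition $\mathcal P$, every $z_S$ is now defined, and~\eqref{moments} holds on $Y\cup\mathcal T_Y\cup\{\emptyset\}$. For $S\in Y$ with minimum $u$, Claim~\ref{cl hat} gives
\[
z_{S^-}-z_S=\Ex\big[(1-Z(\Delta_u))\,Z(\widehat{S^-})\big].
\]
Both this expression and~\eqref{moments} are nonincreasing as $S$ grows within its group. So~\eqref{pA} also holds inside every group. All of \eqref{pA}--\eqref{pB} is thus satisfied, and the restriction of $z$ to $V\cup E$ lies in $\MP_G$.

Finally, we bound the size. Let $N_Y$ be the number of nodes and edges of $G_Y$. By Lemma~\ref{lem blocks} and the bounds on $|\mathcal K|$ and on the number of groups, $\sum_YN_Y=O(N)$. Since $|\mathcal T_Y|\le|Y|\le B^3$, we also have $N_Y\le4B^3$. By Claim~\ref{cl acyclic}, we can describe each $\MP_{G_Y}$ using Theorem~\ref{th nlogn}. In polynomial time, we obtain a unit formulation of size
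\[
O\Big(N+\sum_YN_Y\log(2N_Y)\Big)=O(N\log(2B))=O\Big(N\log\Big(2+\frac{rn}N\Big)\Big).
\]
Introducing partial sums, as at the end of Section~\ref{sec system}, completes the proof.
\end{proof}

\section{The lower bound}\label{sec lower}

In this section, we show that there are too many $\beta$-acyclic hypergraphs for all of them to have formulations of size $o(N\log N)$. Counting arguments for extended formulations go back to Rothvo{\ss}~\cite{Rot13}, and sign patterns of polynomials were used for this purpose in~\cite{HT21}. To obtain a bound that is tight up to a constant factor, we show that a single basis of a formulation determines the whole hypergraph.

\subsection{Hypergraphs with small formulations}

The \emph{zero-pattern} of a sequence of polynomials at a point is the set of indices of the polynomials that vanish there. We use the following bound; see~\cite{RBG01}. A sequence of $M$ real polynomials of degree at most $d$ in $t$ variables has at most $\binom{Md+t}{t}\le(Md+1)^t$ zero-patterns.

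\begin{proposition}\label{prop count}
Let $n,m,s\ge1$. Among the hypergraphs with node set $[n]$ and an ordered list of $m$ edges, at most $(n+m+s)^{O(s)}$ have a multilinear polytope with an extended formulation of size at most $s$.
\end{proposition}

\begin{proof}
After doubling $s$, we may assume that the formulation consists of inequalities. Write it as $Cz_V+Ay\le b$. Here $z_V$ collects the node variables, and $y$ lists the $m$ edge variables followed by the additional variables.

Delete all zero rows, so that at most $s$ rows remain. Among the columns of the additional variables, keep only a basis of their span. This does not change the projection. Now $A$ has full column rank. Indeed, if $Ay=0$, then the edge components of $y$ vanish because $\MP_G$ is nonempty and bounded, and so the other components vanish as well.

Let $\epsilon\in\R^n$ satisfy $\epsilon\ge0$ and $\sum_v\epsilon_v\le1$, and consider the point
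\begin{equation}\label{corner}
z_v=1-\epsilon_v\quad\forall v\in V,\qquad z_e=1-\sum_{v\in e}\epsilon_v\quad\forall e\in E.
\end{equation}
It is a convex combination of the binary points of $\MP_G$ in which at most one node variable is zero. The inequalities $z_e\ge1-\sum_{v\in e}(1-z_v)$ are valid for $\MP_G$. So~\eqref{corner} is the unique minimizer of $\sum_ez_e$ over the points of $\MP_G$ with $z_V=\mathbf 1-\epsilon$.

The polyhedron $\{y:Ay\le b-C(\mathbf 1-\epsilon)\}$ is pointed, so this minimum is attained at one of its vertices. Hence there is a set $I$ of rows such that $A_I$ is square and invertible, and the edge components of
\[
A_I^{-1}\big(b_I-C_I\mathbf 1+C_I\epsilon\big)
\]
are those in~\eqref{corner}. There are finitely many sets $I$, so one of them works for a set of vectors $\epsilon$ that lies in no hyperplane. For this $I$, the two affine functions of $\epsilon$ coincide. Comparing their linear parts, we find that the entry $(e,v)$ of $A_I^{-1}C_I$ is $-1$ if $v\in e$, and $0$ otherwise. In terms of the adjugate matrix,
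\begin{equation}\label{decode}
v\in e\quad\Longleftrightarrow\quad\big(\adj(A_I)\,C_I\big)_{e,v}\ne0.
\end{equation}

There are at most $s\,(s(s+n)+1)^s$ ways to choose the order of $A_I$ and the positions of the nonzero entries of $A_I$ and $C_I$. Once these are fixed, the $nm$ entries in~\eqref{decode} are polynomials of degree at most $s$ in at most $s$ variables. They have at most $(nms+1)^s$ zero-patterns, and by~\eqref{decode} the zero-pattern determines the hypergraph.
\end{proof}

\subsection{A large family of beta-acyclic hypergraphs}

A binary matrix is \emph{$\Gamma$-free} if, for all rows $u<v$ and columns $f<e$, ones in positions $(u,f)$, $(u,e)$, $(v,f)$ force a one in position $(v,e)$. If the incidence matrix of a hypergraph is $\Gamma$-free, then~\eqref{gamma} holds, and so the order of the rows is a nest point sequence. The count of $\Gamma$-free matrices used below is due to Spinrad~\cite{Spi95}. We include it for completeness.

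\Lower*

\begin{proof}
Let $\mathcal M_0$ consist of the $1\times1$ matrix $(1)$. Let $\mathcal M_{k+1}$ consist of all matrices
\[
\begin{pmatrix}P&A\\A'&J\end{pmatrix},
\]
where $A,A'\in\mathcal M_k$, the matrix $P$ is a permutation matrix of order $2^k$, and $J$ is the all-ones matrix. These matrices have no zero column.

They are $\Gamma$-free by induction. Indeed, consider ones in positions $(u,f)$, $(u,e)$, $(v,f)$ with $u<v$ and $f<e$. If $v$ is in the first half of the rows, then column $f$ has two ones in that half, so all four positions lie in $A$. If $e$ is in the first half of the columns, then all four positions lie in $A'$ for the same reason. In the remaining case, $(v,e)$ lies in $J$.

Since $|\mathcal M_{k+1}|=(2^k)!\,|\mathcal M_k|^2$ and $t!\ge t^{t/2}$, we have
\[
\log|\mathcal M_k|=\sum_{i=0}^{k-1}2^{k-1-i}\log\big((2^i)!\big)\ge2^{k-3}k(k-1).
\]

Let $k:=\lfloor\log r\rfloor-1\ge2$. Form a block diagonal matrix from $\lfloor n/2^{k+1}\rfloor$ members of $\mathcal M_k$. Its order $m$ satisfies $n/4\le m\le n/2$. Put the rows of the identity matrix of order $m$ before its rows. The resulting matrix is $\Gamma$-free. Its columns are distinct, and each has between $2$ and $2^k+1\le r$ ones. So it is the incidence matrix of a $\beta$-acyclic hypergraph with $2m\le n$ nodes, $m$ ordered edges, and rank at most $r$.

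This gives at least $2^{mk(k-1)/8}=2^{\Omega(n\log^2r)}$ hypergraphs. If all of them have formulations of size at most $s$, then Proposition~\ref{prop count} yields $s\log(n+s)=\Omega(n\log^2r)$. If $s\le n^2$, this gives $s=\Omega(n\log^2r/\log n)$. If $s>n^2$, the same bound holds trivially.
\end{proof}

We close with two open questions. The first is whether the logarithm in Theorem~\ref{th main} is still needed when only inequalities are counted, regardless of their density. The second is whether Theorem~\ref{th main} is tight when $r=N^{o(1)}$, or when $|E|$ is much larger than $|V|$ but much smaller than $r|V|$. Our lower bound does not match it in these ranges.

\end{document}
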